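\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\sgnpow}[2]{\left\lfloor #1 \right\rceil^{#2}}
\newcommand{\sgn}[1]{\sgnpow{#1}{0}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sign}{sign}

\title{Proper Implicit Sliding-Mode Control: An Elementary Proof\\ of Convergence and Accuracy in the Nominal Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the accuracy theorem of Andritsch, Koch and Moreno for the proper implicit robust exact sliding-mode controller.
The theorem concerns the nominal case, in which an integrator is sampled without noise and disturbed by a chain of $p$ integrators with bounded input.
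For suitable gains and every initial state, the sampled tracking error is bounded by $T^{p+1}\bar D$ after finitely many steps, where $T$ is the sampling time and $\bar D$ is the scaled input bound.
The known proof rests on a Lyapunov analysis of the implicit robust exact differentiator.
We replace that analysis by one direct estimate on trajectories, which yields both boundedness and convergence.
The resulting gain condition is explicit and independent of $T$, but more conservative than the known one.
\end{abstract}

\section{Introduction}

Higher-order sliding-mode algorithms can cancel, in finite time, an unknown signal of which only one derivative is known to be bounded.
The standard example of arbitrary order is the robust exact differentiator (RED) of \citet{Levant2003}.
Its convergence was first shown by induction on the order, with a sufficiently large gain added at each stage.
Lyapunov functions for arbitrary order were later given by \citet{CruzZavala2019} and by \citet{Seeber2023}.
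For orders up to three, \citet{Zapf2026b} certified the customary tunings by computer.

Under sampling, implicit discretization is used to avoid chattering, and stability has to be proved anew.
A Lyapunov function with convex sublevel sets carries over to the implicit Euler scheme.
This was exploited by \citet{SeeberAndritsch2025} for the super-twisting controller and by \citet{Zapf2026a} for a third-order loop.
For the implicit RED of arbitrary order, the only proof known to us is due to \citet{Seeber2025}.
It establishes the decrease of the recursively constructed function of \citet{Seeber2023} along the discrete-time error dynamics.

\citet{Andritsch2026} recently introduced the robust exact sliding-mode controller (RESMC) and its proper implicit discretization.
Their main theorem, in Section~5 of that work, treats an integrator disturbed by a chain of $p$ integrators with bounded input.
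It asserts that gains exist for which the sampled tracking error reaches the band $|\sigma|\le T^{p+1}\bar D$ from every initial state and remains there.
The proof transforms the closed loop into the error dynamics of the implicit RED and takes their finite-time stability from \citet{Seeber2025}.

In this paper we prove that theorem, including the stability result behind it, without a Lyapunov function and without using any earlier stability result.
After taking suitable roots, every error state can be compared with one scalar $s$ computed by the controller.
While $s$ is noticeably larger than one state, the next state in the chain falls quickly.
Such an episode is therefore too short for the former, slower state to move much.
Looking back to the start of the episode then bounds the distance from $s$ to one state by its distance to the next.
With the setting fixed in Section~\ref{sec:problem}, we provide:
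\begin{itemize}
\item a direct reduction of the sampled closed loop to a chain of scalar equations (Section~\ref{sec:error});
\item the estimate just described, which is the new part of the proof, and from it finite-time convergence under an explicit gain condition (Section~\ref{sec:convergence});
\item the accuracy theorem for the nominal case, for all $p\ge1$ and $T>0$ (Section~\ref{sec:accuracy}).
\end{itemize}
Section~\ref{sec:continuous} applies the same estimate in continuous time, and Section~\ref{sec:conclusion} concludes.

Several ingredients are borrowed.
Separating time scales by large gain ratios and iterating a contraction by homogeneity go back to \citet{Levant2003,Levant2005}.
Dividing the states by the gains is customary, see \citet{CruzZavala2019}, and our gain condition has the same form as that of \citet{Seeber2023,Seeber2025}.
Limiting the duration of a large derivative by the range of the signal is the idea behind the inequality of \citet{Landau1913}.
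Convergence to a small set followed by capture in finitely many steps is also used by \citet{SeeberAndritsch2025} and \citet{Zapf2026a}.

\medskip\noindent\textbf{Notation:}
For $a>0$ we write $\sgnpow{x}{a}=|x|^a\sign(x)$.
The set $\sgn{x}$ is $\{\sign(x)\}$ for $x\ne0$ and $[-1,1]$ for $x=0$.
The backward difference quotient of a sequence is $\nabla f_k=(f_k-f_{k-1})/T$.
In a double subscript, the second index is time.
Empty sums are zero, and $n=p+1$ throughout.

\section{Problem Description}\label{sec:problem}

Let $p\ge1$, $b\neq0$, $D\ge0$ and $T>0$.
The nominal plant of \citet{Andritsch2026} is
\begin{equation}\label{plant}
\dot y=b(u+\varphi_1),\qquad \dot\varphi_i=\varphi_{i+1}\quad(1\le i<p),\qquad \dot\varphi_p=\Delta(t),
\end{equation}
where $\Delta$ is measurable and $|\Delta(t)|\le D$.
We set $\bar D=|b|D$.
For a given reference $r$, the tracking error is $\sigma=y-r$, with samples $\sigma_k=\sigma(kT)$.
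The input is held between samples:
\begin{equation}\label{zoh}
u(t)=\frac1b\left(\bar u_k+\frac{r((k+1)T)-r(kT)}{T}\right),\qquad t\in[kT,(k+1)T).
\end{equation}

The controller has gains $k_1,\dots,k_n>0$, and we put $k_0=1$.
At each step it determines $s_k\in\mathbb R$ and $\xi_k\in\sgn{s_k}$ from
\begin{equation}\label{root}
\sigma_k=\sum_{i=0}^{n}T^i g_{i,k},\qquad
g_{i,k}=k_i\sgnpow{s_k}{n-i}\quad(0\le i\le p),\qquad g_{n,k}=k_n\xi_k .
\end{equation}
There is exactly one solution.
If $|\sigma_k|\le T^nk_n$, it is $s_k=0$, $\xi_k=\sigma_k/(T^nk_n)$.
Otherwise $\xi_k=\sign(s_k)=\sign(\sigma_k)$, and $|s_k|>0$ is fixed by $\sum_{i=0}^nT^ik_i|s_k|^{n-i}=|\sigma_k|$, whose left-hand side increases strictly from $T^nk_n$ to infinity.
With controller states $v_{1,k},\dots,v_{p,k}$, the proper implicit RESMC is
\begin{align}
T\bar u_k&=\sum_{j=1}^{p}T^{j}v_{j,k}-\sum_{j=1}^{n}jT^{j}g_{j,k},\label{control}\\
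v_{i,k+1}&=\sum_{j=i}^{p}T^{j-i}v_{j,k}-\sum_{j=i+1}^{n}(j-i)T^{j-i}g_{j,k},\qquad 1\le i\le p.\label{update}
\end{align}
These are the rows of the nominal controller in \citet[Section~5]{Andritsch2026}, where $\sgnpow{s_k}{n}$ is called $\eta_{1,k+1}$ and $\xi_k$ appears as a saturation term.
The task is to find gains such that every closed-loop solution satisfies $|\sigma_k|\le T^n\bar D$ for all large $k$.

\section{Closed-Loop Error Dynamics}\label{sec:error}

\subsection{Exact Plant Discretization}

Continue the disturbance model to $t<0$ with $\Delta(t)=0$ there.
Define $W(t)=b\int_0^t\varphi_1(\tau)\,\dd\tau$ and $W_k=W(kT)$ for $k\in\mathbb Z$.
Integrating \eqref{plant}, \eqref{zoh} over one sampling interval gives
\begin{equation}\label{sampled}
\sigma_{k+1}=\sigma_k+T\bar u_k+W_{k+1}-W_k,\qquad k\ge0 .
\end{equation}
The function $W^{(p)}=b\varphi_p$ is absolutely continuous with derivative $b\Delta$.
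Applying the fundamental theorem of calculus $n$ times, as in \citet[Section~4]{Andritsch2026}, we obtain
\begin{equation}\label{delta}
\delta_k:=\nabla^nW_k=\frac{b}{T^n}\int_{[0,T]^n}\Delta(kT-\tau_1-\dots-\tau_n)\,\dd\tau_1\cdots\dd\tau_n,
\qquad |\delta_k|\le\bar D .
\end{equation}

\subsection{Transformation to Chain Form}

Put $v_{0,k}=\sigma_k-W_k$ and $v_{n,k}=0$.
Then \eqref{update} also holds for $i=0$, by \eqref{control} and \eqref{sampled}, and it holds trivially for $i=n$.
For $0\le i\le n$ and $k\ge0$ define
\begin{equation}\label{coordinates}
\hat v_{i,k}=v_{i,k}-\sum_{j=i+1}^nT^{j-i}g_{j,k},\qquad
x_{n-i,k}=\frac{\hat v_{i,k}+\nabla^iW_k}{k_i}.
\end{equation}
Let $\lambda_j=k_{n-j+1}/k_{n-j}$ for $1\le j\le n$.

\begin{lem}\label{lem:chain}
Along every solution of \eqref{plant}--\eqref{update}, we have $x_{0,k}=\delta_k/k_n$ and $x_{n,k}=\sgnpow{s_k}{n}$ for $k\ge0$. For $k\ge1$,
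\begin{equation}\label{chain}
\nabla x_{1,k}=\lambda_1(x_{0,k}-\xi_k),\qquad
\nabla x_{j+1,k}=\lambda_{j+1}\bigl(x_{j,k}-\sgnpow{s_k}{j}\bigr)\quad(1\le j\le p).
\end{equation}
\end{lem}

\begin{proof}
The first two identities follow from $\hat v_{n,k}=0$ and from \eqref{root}, respectively.
Let $0\le i\le p$ and $k\ge1$.
Subtracting $T$ times row $i+1$ of \eqref{update} from row $i$ gives $v_{i,k}-Tv_{i+1,k}=\hat v_{i,k-1}$.
Hence, by \eqref{coordinates},
\[
\hat v_{i,k}-T\hat v_{i+1,k}=v_{i,k}-Tv_{i+1,k}-Tg_{i+1,k}=\hat v_{i,k-1}-Tg_{i+1,k},
\]
that is, $\nabla\hat v_{i,k}=\hat v_{i+1,k}-g_{i+1,k}$.
Adding $\nabla^{i+1}W_k$ to both sides and dividing by $k_i$ yields the equation for $x_{n-i}$ in \eqref{chain}.
\end{proof}

\section{Finite-Time Convergence of the Error Dynamics}\label{sec:convergence}

In this section, a \emph{solution} is any family of sequences that satisfies \eqref{chain} with $x_{n,k}=\sgnpow{s_k}{n}$, $\xi_k\in\sgn{s_k}$ and $|x_{0,k}|\le\bar D/k_n$.
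Changing all signs, or starting at a later index, gives another solution.
We assume that the gains satisfy
\begin{equation}\label{gains}
k_n>\bar D,\qquad k_i^2\ge 4^{p(p+5)}\,k_{i-1}k_{i+1}\quad(1\le i\le p).
\end{equation}
Such gains exist: take $k_i=2^{p(p+5)i(n-i)}L^{i/n}$ with any $L>\bar D$.
Define the positive constants
\[
\varepsilon=2^{-n-3},\qquad \gamma=2(\varepsilon/2)^p,\qquad \mu=\lambda_1(1-\bar D/k_n).
\]
Since $4/\gamma^2=4^{p(p+5)}$ and $\gamma<1$, condition \eqref{gains} gives
\begin{equation}\label{ratios}
\gamma\lambda_{j+1}\ge4\lambda_j/\gamma\ge\lambda_1\ge\mu\qquad(1\le j\le p).
\end{equation}
Among intervals of a given length, the integral of $j|t|^{j-1}$ is smallest on the one centered at zero. Therefore, for real $\alpha,\beta$ and $1\le j\le p$,
\begin{equation}\label{power}
\alpha-\beta>\varepsilon\quad\Longrightarrow\quad\sgnpow{\alpha}{j}-\sgnpow{\beta}{j}>2(\varepsilon/2)^j\ge\gamma .
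\end{equation}
We measure the states through their roots, setting
\[
z_{j,k}=\sgnpow{x_{j,k}}{1/j}\quad(1\le j\le n),\qquad z_{0,k}=0,\qquad \rho_k=\max_j|z_{j,k}| .
\]
In particular, $z_{n,k}=s_k$.

\begin{lem}\label{lem:halving}
Assume \eqref{gains}, and let a solution satisfy $\rho_k\le M$ for $0\le k\le N$, where $M>0$.
Then $\rho_N\le M/2$ in each of the two cases
\[
\textup{(a)}\quad\rho_0\le\varepsilon M/2,\qquad\qquad\textup{(b)}\quad NT\ge3nM/\mu .
\]
\end{lem}

\begin{proof}
Replacing $(x_j,s,T)$ by $(x_j/M^j,s/M,T/M)$ preserves \eqref{chain}, so we may take $M=1$.
Then all $x_{j,k}$, $s_k$ and $\xi_k$ with $k\le N$ lie in $[-1,1]$.
Consider the gaps $e_{j,k}=s_k-z_{j,k}$ for $0\le j\le n$.
For $1\le k\le N$, relations \eqref{chain} and \eqref{power} give $|\nabla x_{j,k}|\le2\lambda_j$ for $1\le j\le n$, and
\begin{equation}\label{fall}
e_{j,k}>\varepsilon\quad\Longrightarrow\quad\nabla x_{j+1,k}\le
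\begin{cases}-\mu,&j=0,\\-\gamma\lambda_{j+1},&1\le j\le p.\end{cases}
\end{equation}
Let $\tau=0$ in case (a) and $\tau=3/\mu$ in case (b).
We show by downward induction on $j=n,\dots,0$ that
\begin{equation}\label{claim}
|e_{j,k}|\le E_j:=(2^{n+1-j}-2)\varepsilon\qquad\text{whenever }(n-j)\tau\le kT\le NT .
\end{equation}
This holds for $j=n$ because $e_{n,k}=0$.
Assume it for $j+1$, and take $k$ as in \eqref{claim}.
By the sign symmetry it suffices to bound $e_{j,k}$ from above.

Let $l$ be the last index in $\{0,\dots,k\}$ with $e_{j,l}\le\varepsilon$.
In case (a) it exists because $e_{j,0}\le2\rho_0\le\varepsilon$.
In case (b), note from \eqref{fall} and \eqref{ratios} that $x_{j+1}\in[-1,1]$ falls at rate at least $\mu$ while $e_j>\varepsilon$.
Since $kT\ge3/\mu$, the index $l$ exists and $(k-l)T\le2/\mu<\tau$.
In both cases the induction hypothesis applies at $l$ as well as at $k$.

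Summing \eqref{fall} over the indices $l+1,\dots,k$ shows that $z_{j+1,k}\le z_{j+1,l}$.
For $j\ge1$ it also shows that $(k-l)T\le2/(\gamma\lambda_{j+1})$, so by \eqref{ratios}
\[
x_{j,l}-x_{j,k}\le2\lambda_j(k-l)T\le\frac{4\lambda_j}{\gamma\lambda_{j+1}}\le\gamma .
\]
By \eqref{power}, this forces $z_{j,l}-z_{j,k}\le\varepsilon$, which is trivially true for $j=0$ as well.
Using $e_j=e_{j+1}+z_{j+1}-z_j$ at the indices $k$ and $l$, we conclude
\begin{align*}
e_{j,k}&=e_{j,l}+(e_{j+1,k}-e_{j+1,l})+(z_{j+1,k}-z_{j+1,l})+(z_{j,l}-z_{j,k})\\
&\le\varepsilon+2E_{j+1}+0+\varepsilon=E_j .
\end{align*}
This proves \eqref{claim}.
As $NT\ge n\tau$, it follows that $|z_{j,N}|=|e_{0,N}-e_{j,N}|\le2E_0<2^{n+2}\varepsilon=1/2$ for every $j$.
\end{proof}

Case (a) gives boundedness, and case (b) gives convergence.

\begin{prop}\label{prop:convergence}
Assume \eqref{gains}.
Every solution satisfies $\rho_k\le2\rho_0/\varepsilon$ for all $k\ge0$, and $s_k=0$ for all $k\ge K$.
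The index $K$ depends only on $T$, $\bar D$, the gains and an upper bound for $\rho_0$.
\end{prop}

\begin{proof}
Suppose that $\rho_k>2\rho_0/\varepsilon$ for some $k$.
Let $M=\rho_N$ be the largest of $\rho_0,\dots,\rho_k$.
Lemma~\ref{lem:halving}(a) gives $M\le M/2$, a contradiction.

If $\rho_k\le M$ for all $k\ge k'$, then Lemma~\ref{lem:halving}(b), started at $k'$, gives $\rho_k\le M/2$ for all $k\ge k'+3nM/(\mu T)$.
Finitely many such halvings yield an index $K\ge1$, depending only on the stated data, with $|x_{1,k}|\le\rho_k<\mu T/2$ for all $k\ge K-1$.
By the first equation in \eqref{chain}, $s_k\ne0$ implies $|x_{1,k}-x_{1,k-1}|\ge\mu T$.
Hence $s_k=0$ for $k\ge K$.
\end{proof}

\begin{rem}
The implicit structure enters through \eqref{fall}, where the gap at index $k$ controls the step that \emph{ends} at $k$.
Every step after $l$, including the first, therefore moves $x_{j+1}$ downward, however large $T$ is.
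For this reason the proof needs no distinction between small and large steps.
\end{rem}

\section{Control Accuracy in the Nominal Case}\label{sec:accuracy}

We now obtain the theorem of \citet{Andritsch2026}.
Their bound is written with $b$ in place of $|b|$, which presupposes $b>0$.

\begin{thm}\label{thm:main}
Let $p\ge1$, $b\ne0$ and $D\ge0$.
There exist gains $k_1,\dots,k_{p+1}$, namely any positive gains satisfying \eqref{gains}, with the following property.
For every $T>0$ and all initial values $\sigma(0)$, $\varphi_i(0)$, $v_{i,0}$, $1\le i\le p$, there is an index $k_c$ such that the closed loop \eqref{plant}--\eqref{update} satisfies
\[
|\sigma(kT)|\le T^{p+1}|b|D\qquad\text{for all }k\ge k_c
\]
and every measurable $\Delta$ with $|\Delta(t)|\le D$.
If $\Delta\equiv0$, then $\sigma(kT)=0$ for all $k\ge k_c$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:chain} and \eqref{delta}, Proposition~\ref{prop:convergence} applies, so $s_k=x_{n,k}=0$ for $k\ge K$.
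The values $x_{j,0}$ in \eqref{coordinates} do not depend on $\Delta$, and thus neither does $K$.
For $k\ge K$ and $1\le j\le p$, \eqref{chain} reads $x_{j,k}=\nabla x_{j+1,k}/\lambda_{j+1}$.
Taking $j=p,\dots,1$ in turn gives $x_{j,k}=0$ for $k\ge K+n-j$.
The first equation in \eqref{chain} then gives $\xi_k=x_{0,k}=\delta_k/k_n$ for $k\ge k_c:=K+n$.
Inserting this and $s_k=0$ into \eqref{root} yields
\[
\sigma_k=T^n\delta_k\qquad(k\ge k_c).
\]
Both assertions follow from \eqref{delta}.
\end{proof}

\begin{rem}
The original theorem asserts the existence of gains, and \eqref{gains} serves that purpose. It is not meant as a tuning rule.
For $p=1$ it requires $k_1^2\ge4096\,k_2$, whereas $k_1^2>8k_2$ suffices in \citet[Theorem~3.8 and Example~3.9 of the arXiv version]{Seeber2025}.
That work also bounds the effect of measurement noise on the differentiator. Noise is not part of the theorem considered here.
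\end{rem}

\section{Continuous-Time Error Dynamics}\label{sec:continuous}

For general linear disturbance models, the continuous-time RESMC of \citet[Section~3]{Andritsch2026} is designed to have the error dynamics of the RED,
\begin{equation}\label{red}
\dot\eta_i=\eta_{i+1}-k_i\sgnpow{\eta_1}{(n-i)/n}\quad(1\le i\le p),\qquad
\dot\eta_n\in\delta(t)-k_n\sgn{\eta_1},
\end{equation}
with a measurable disturbance $\delta$ whose bound we again denote by $\bar D$.
Convergence of \eqref{red} is taken there from \citet{Levant2003}.
Our estimate covers this step too, although Theorem~\ref{thm:main} does not need it.

\begin{cor}
For positive gains satisfying \eqref{gains}, every locally absolutely continuous solution of \eqref{red} on $[0,\infty)$ is identically zero after a finite time.
\end{cor}

\begin{proof}
Set $x_{n-i}=\eta_{i+1}/k_i$ for $0\le i\le p$, $x_0=\delta/k_n$ and $s=\sgnpow{\eta_1}{1/n}$.
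Then \eqref{chain} holds almost everywhere with $\dd/\dd t$ in place of $\nabla$.
The proof of Lemma~\ref{lem:halving} applies with real times in place of $lT$, $kT$, $NT$ and with integrals in place of sums.
The last time at which $e_j\le\varepsilon$ is attained because $e_j$ is continuous.
As in Proposition~\ref{prop:convergence}, case (a) gives $\rho(t)\le M_0:=2\rho(0)/\varepsilon$ for all $t$.
By case (b), the bound $2^{-m}M_0$ is halved after a further time $3n2^{-m}M_0/\mu$, for $m=0,1,\dots$.
Summing these times shows that $\rho(t)=0$ for $t\ge6nM_0/\mu$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For suitable gains, the accuracy $T^{p+1}\bar D$ of the proper implicit RESMC in the nominal case follows from a change of variables and the recursion $E_j=2E_{j+1}+2\varepsilon$ for the gaps between the root $s$ and the roots of the error states.
This one estimate replaces the construction of a Lyapunov function and the proof that it decreases along implicit steps.
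It holds for every order and every sampling time, at the price of conservative gains.

\end{document}
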